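# A short convergence proof for alternating proximal forward-backward descent with a biconvex coupling term

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Nikolova and Tan for their alternating proximal forward-backward scheme. Each block update is written as one variational inequality. Descent, the description of the fixed points and the criticality of limit points are all read off this inequality. The whole step-size range is covered, and one of the original assumptions is not needed. Their companion theorem on minimizers and level sets of biquadratic objectives is false as stated. We determine exactly when it holds and prove it in those cases.

## 1 Introduction

We are concerned with minimizing

$$J(x,y)=F(x)+G(y)+H(x,y) \tag{1}$$

over a product $U\times V$ of finite-dimensional Euclidean spaces. The regularizers $F$ and $G$ are smooth and may be nonconvex. The coupling $H$ is biconvex, that is, convex in each variable separately, and may be nonsmooth. Matrix factorization and blind deconvolution lead to objectives of this kind.

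The oldest method minimizes $J$ exactly in each block in turn [6, 12]. Proximal terms stabilize these steps [1], and linearizing a smooth coupling makes them cheaper [3, 13]. Nikolova and Tan [9] linearize the regularizers instead, and take the proximal steps on $H$. Their main result, stated as Propositions 2–6 of [9], is that the objective decreases, limit points are critical, and bounded iterates approach the critical set.

Their proof constructs small partial subgradients of $J$ and then passes to the limit. This is done in two cases, under the additional hypothesis that $J$ is either biconvex or $\mathcal C^1$. Fixed points are treated separately, by monotonicity. Later analyses [10, 5] allow more general couplings and rely on a closedness property of partial subdifferentials, which [5] derives from prox-regularity. The argument of [11, Theorem 2] needs surrogates that majorize $J$, which is guaranteed for only half of the step-size range of [9]. The shortest related proof we know is that of [14, Theorem 2.3], for a smooth coupling. After a decrease lemma, it passes to the limit in the block subproblem and then derives the optimality condition of the limiting subproblem.

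Our proof rests on one observation: *the inequality that gives descent becomes the definition of a critical point when the step is zero.* It therefore needs no case distinction, closedness lemma, limiting subproblem or monotonicity argument. The subgradient estimates become a by-product, used nowhere else.

The ingredients are classical. The inequality is the characterization of Moreau's proximity operator [8], and it is already used for descent in [9]. Identifying limit points of a descent method with fixed points goes back to Zangwill [15] and Meyer [7]. Our passage to the limit is that of the biconvex case of [9, Proposition 4], carried out on $H$ instead of $J$. The contribution is to show that these suffice.

The only statement labelled a theorem in [9], its Theorem 1, concerns minimizers and level sets when $H$ is biquadratic. **That statement cannot be proved at full strength, because it is false.** We give counterexamples and a short proof of every case in which it is true.

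**Outline of the paper** Section 2 recalls two standard facts. Section 3 puts the algorithm in variational form, and Section 4 proves the convergence theorem. Section 5 treats biquadratic couplings.

**Notations** We write $z=(x,y)$ and $\operatorname{lev}_{\le r}J=\{z: J(z)\le r\}$. A function is $L$-smooth if it has an $L$-Lipschitz gradient. The convex subdifferentials of the partial functions of $H$ are $\partial_xH$ and $\partial_yH$. As in [9], $\partial_xJ=\nabla F+\partial_xH$ and $\partial_yJ=\nabla G+\partial_yH$. Matrices carry the Frobenius norm.

## 2 Preliminaries

**Proximity operator** Let $h:U\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $\tau>0$. The function $h+\frac1{2\tau}\|\cdot-a\|^2$ has a unique minimizer $p=\operatorname{prox}_{\tau h}(a)$. This point is characterized by $(a-p)/\tau\in\partial h(p)$ [8], that is, by

$$h(p)+\frac1\tau\langle p-a,\,p-u\rangle\le h(u)\qquad\forall\,u\in U. \tag{2}$$

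**Descent inequality** If $F$ is $L$-smooth, integrating $\nabla F$ along a segment gives [2, Proposition A.24]

$$F(x^+)-\langle\nabla F(x),\,x^+-x\rangle-\frac L2\|x^+-x\|^2\le F(x)\qquad\forall\,x,x^+\in U. \tag{3}$$

## 3 The algorithm in variational form

**Assumptions (J)**

(a) $J$ is bounded from below.

(b) $F$ is $L_F$-smooth and $G$ is $L_G$-smooth.

(c) $H$ is biconvex, and continuous as a map from $U\times V$ to $(-\infty,+\infty]$.

These are the assumptions of [9], without the requirement that $J$ be biconvex or $\mathcal C^1$.

A point $(x,y)$ at which $H$ is finite is *critical* if $0\in\partial_xJ(x,y)$ and $0\in\partial_yJ(x,y)$. This is the notion used in [9]. Written out, it says that for all $u\in U$ and $v\in V$,

$$\begin{aligned}H(x,y)+\langle\nabla F(x),\,x-u\rangle&\le H(u,y),\\ H(x,y)+\langle\nabla G(y),\,y-v\rangle&\le H(x,v).\end{aligned} \tag{4}$$

**Algorithm 1** (ABC-PFB [9])**.** *Choose $\tau_1,\tau_2>0$ and $z^0$ with $H(\cdot,y^0)\not\equiv+\infty$. Set $z^{k+1}=T(z^k)$, where $T(x,y)=(x^+,y^+)$ is given by*

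$$x^+=\operatorname{prox}_{\tau_1H(\cdot,y)}\big(x-\tau_1\nabla F(x)\big),\qquad y^+=\operatorname{prox}_{\tau_2H(x^+,\cdot)}\big(y-\tau_2\nabla G(y)\big).$$

The condition on $z^0$ says only that the first update is defined. Every update ends at a point where $H$ is finite, so all later updates are defined too.

By (2), the equality $z^+=T(z)$ holds *if and only if*, for all $u\in U$ and $v\in V$,

$$\begin{aligned}H(x^+,y)+\Big\langle\nabla F(x)+\frac{x^+-x}{\tau_1},\ x^+-u\Big\rangle&\le H(u,y),\\ H(x^+,y^+)+\Big\langle\nabla G(y)+\frac{y^+-y}{\tau_2},\ y^+-v\Big\rangle&\le H(x^+,v).\end{aligned} \tag{5}$$

## 4 Convergence

**Assumption (τ)** The numbers $\lambda_x:=\frac1{\tau_1}-\frac{L_F}2$ and $\lambda_y:=\frac1{\tau_2}-\frac{L_G}2$ are positive.

**Theorem 1.** *Let Assumptions (J) and (τ) hold, and let $\{z^k\}_k$ be generated by Algorithm 1.*

(a) *The fixed points of $T$ are exactly the critical points of $J$.*

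(b) *For every $k\ge0$,*

$$\begin{aligned}J(x^{k+1},y^k)+\lambda_x\|x^{k+1}-x^k\|^2&\le J(z^k),\\ J(z^{k+1})+\lambda_y\|y^{k+1}-y^k\|^2&\le J(x^{k+1},y^k).\end{aligned} \tag{6}$$

*The sequences $J(z^k)$ and $J(x^{k+1},y^k)$ are nonincreasing with a common finite limit $J^*$, and $z^{k+1}-z^k\to0$.*

(c) *Every limit point $z^*$ of the iterates is critical, and $J(z^*)=J^*$.*

(d) *If the iterates are bounded, the set $\mathcal L$ of their limit points is nonempty and $\operatorname{dist}(z^k,\mathcal L)\to0$.*

(e) *For $k\ge1$ there are $p_x^k\in\partial_xJ(x^k,y^{k-1})$ and $p_y^k\in\partial_yJ(z^k)$, both tending to zero, such that*

$$\|p_x^k\|\le\Big(L_F+\frac1{\tau_1}\Big)\|x^k-x^{k-1}\|,\qquad\|p_y^k\|\le\Big(L_G+\frac1{\tau_2}\Big)\|y^k-y^{k-1}\|.$$

*Proof.* (a) For $z^+=z$, system (5) is system (4).

(b) Take $u=x$ in the first line of (5) and add (3). The gradient terms cancel, leaving

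$$F(x^+)+H(x^+,y)+\lambda_x\|x^+-x\|^2\le F(x)+H(x,y).$$

Adding $G(y)$ gives the first line of (6). The choice $v=y$ gives the second in the same way. Thus $J(z^0),J(x^1,y^0),J(z^1),\dots$ is nonincreasing and bounded below, so it converges. Its successive differences tend to zero, and (6) forces $z^{k+1}-z^k\to0$.

(c) Let $z^{k_j}\to z^*$. By continuity $J(z^*)=J^*<\infty$, and by (b) also $z^{k_j+1}\to z^*$. Fix $u$ and $v$, write (5) for $(z,z^+)=(z^{k_j},z^{k_j+1})$, and let $j\to\infty$. Since $H$, $\nabla F$ and $\nabla G$ are continuous, the limit is (4) at $z^*$.

(d) Every subsequence has a limit point, which lies in $\mathcal L$. Hence no subsequence stays at distance at least $\varepsilon>0$ from $\mathcal L$.

(e) The first line of (5) says that

$$p_x^k:=\nabla F(x^k)-\nabla F(x^{k-1})-\frac{x^k-x^{k-1}}{\tau_1}\in\partial_xJ(x^k,y^{k-1}).$$

The bound follows from the Lipschitz continuity of $\nabla F$, and $p_x^k\to0$ by (b). The second line gives $p_y^k$ likewise. □

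*Remark 1.* Parts (b), (e), (c), (a) and (d) give Propositions 2, 3, 4, 5 and 6 of [9], respectively. Adding the two lines of (6) yields

$$J(z^k)-J(z^{k+1})\ge\min\{\lambda_x,\lambda_y\}\,\|z^{k+1}-z^k\|^2.$$

The maximum printed in [9] in place of this minimum is a slip. For example, take $F=G=\frac12|\cdot|^2$ on $\mathbb R$, $H=0$, $(\tau_1,\tau_2)=(1,\frac12)$ and $z^0=(1,0)$. The first step has length $1$ and lowers $J$ by $\frac12$, whereas $\lambda_y=\frac32$.

*Remark 2.* The proof also applies if $H$ is finite, continuous and biconvex on a product $C\times D$ of closed convex sets, and equals $+\infty$ elsewhere. It is enough to take $u\in C$ and $v\in D$ in (c).

## 5 Objectives with a biquadratic coupling

Part (d) of Theorem 1 needs bounded iterates, which a bounded level set provides. Let $U=\mathbb R^{m\times n}$, $V=\mathbb R^{n\times p}$ and $w\in\mathbb R^{m\times p}$. Given linear operators $A$ and $B$, consider (1) with

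$$F(x)=f(\|Ax\|),\qquad G(y)=g(\|By\|),\qquad H(x,y)=\tfrac12\|xy-w\|^2,$$

and put

$$s:=\inf\{H(x,y): x\in\ker A\ \text{ and }\ y\in\ker B\}\le\tfrac12\|w\|^2.$$

**Assumption (f, g)**

(a) The functions $f$ and $g$ are $\mathcal C^2$ and strictly increasing on $[0,\infty)$, with $f(0)=g(0)=0$.

(b) If $x^k\notin\ker A$ and $\|x^k\|\to\infty$, then $F(x^k)\ge s$ for all large $k$. The same holds for $G$ and $B$.

In [9], condition (b) is printed with $f$ applied directly to the matrix $x^k$. We read this as $F(x^k)$, as the proof there does. The other possible reading is treated in Subsection 5.3.

Theorem 1 of [9] asserts that Assumption (f, g) implies the following statement.

> **(S)** The infimum $\widehat J$ of $J$ is attained, $\widehat J<s$, and $\operatorname{lev}_{\le r}J$ is nonempty and compact whenever $\widehat J\le r<s$.

### 5.1 Two counterexamples

Take $m=n=p=1$, $f(t)=g(t)=t^2/2$, $B=1$ and $w\ne0$. In both examples Assumption (f, g) holds and $s=w^2/2$. The exceptional set of data excluded in [9, Proposition 9] is $\{0\}$, so $w$ avoids it.

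*Example 1 (the strict inequality can fail).* Let $A=1$ and $|w|\le1$. Then

$$J(x,y)=s+\tfrac12(x-wy)^2+\tfrac12(1-w^2)y^2+\tfrac12x^2y^2,$$

so $\min J=s$.

*Example 2 (existence and compactness can fail).* Let $A=0$. Then $J(x,y)=\frac12y^2+\frac12(xy-w)^2$ is positive everywhere, while $J(t,w/t)\to0$ as $t\to\infty$. There is no minimizer, and every nonempty level set is unbounded.

The examples correspond to two gaps in [9]. The proof of its Proposition 9 estimates the data term and the regularizers at different values of the parameter $c$. In the proof of its Theorem 1, the block that tends to infinity need not be the block that lies outside its kernel.

The rescaling $(x,y)\mapsto(tx,y/t)$, used in Example 2 and below, is a known source of ill-posedness; see [4, Proposition 1].

### 5.2 The exact range of validity

**Theorem 2.** *Under Assumption (f, g), statement (S) holds if and only if $A$ and $B$ are injective and $J$ takes some value below $s$.*

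*Proof.* Suppose that $A$ and $B$ are injective. Condition (b) then says that the sets $\{F<s\}$ and $\{G<s\}$ are bounded. Since $F,G,H\ge0$,

$$\operatorname{lev}_{\le r}J\subset\{F<s\}\times\{G<s\}\qquad\text{for } r<s,$$

so these closed level sets are compact. If one of them is nonempty, $J$ attains its infimum there, and (S) follows.

Conversely, assume (S), so that $0\le\widehat J<s$. Suppose that $0\ne u\in\ker A$. If $Av\ne0$ for some $v$, the points $x^k=ku+v/k$ violate (b), because $F(x^k)\to0$. Hence $A=0$. A minimizer $(\widehat x,\widehat y)$ has $\widehat x\ne0$, since $J(0,\cdot)\ge\frac12\|w\|^2\ge s$. The points $(t\widehat x,\widehat y/t)$ with $t\ge1$ then form an unbounded subset of $\operatorname{lev}_{\le\widehat J}J$, contradicting (S). So $A$ is injective, and by symmetry so is $B$. □

*Remark 3.* The last condition of Theorem 2 can be tested at the origin. If $A$ and $B$ are injective and $f'(0)=g'(0)=0$, then

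$$J(tx,ty)=s+\frac{t^2}2\Big(f''(0)\|Ax\|^2+g''(0)\|By\|^2-2\langle xy,w\rangle\Big)+o(t^2).$$

It therefore suffices that the bracket be negative for some $(x,y)$. For quadratic $f$ and $g$ this is also necessary, since the remainder equals $\frac12t^4\|xy\|^2$.

### 5.3 Level sets when the kernels are nontrivial

The proof of Theorem 2 shows that, when $s>0$, condition (b) excludes every nonzero operator with a nontrivial kernel. To admit such operators, one may read (b) as

(b′) $f(t)\ge s$ and $g(t)\ge s$ for all large $t$.

Examples 1 and 2 satisfy (b′), so this reading does not rescue (S). The relevant threshold is obtained by changing "and" to "or" in the definition of $s$:

$$\sigma:=\inf\{H(x,y): x\in\ker A\ \text{ or }\ y\in\ker B\}\le s.$$

**Assumption (N)** If $x$ and $y$ are nonzero, and $x\in\ker A$ or $y\in\ker B$, then $xy\ne0$.

This holds for all $A$ and $B$ when $n=1$. It also holds when $A$ and $B$ are injective, in which case $\sigma=s$.

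**Proposition 1.** *Let Assumption (f, g)(a) hold.*

(a) *If $A$ or $B$ is not injective, then $\operatorname{lev}_{\le r}J$ is unbounded for every $r>\sigma$.*

(b) *If (b′) and (N) hold, then $\operatorname{lev}_{\le r}J$ is compact for every $r<\sigma$.*

*Proof.* (a) Choose $(x,y)$ with $H(x,y)<r$ and with one factor in its kernel. If $xy=0$, replace the pair by one consisting of a nonzero kernel element and a zero factor, which leaves $H$ unchanged. By symmetry we may thus assume $0\ne x\in\ker A$. Then, for all large $t$,

$$J(tx,y/t)=g(\|By\|/t)+H(x,y)<r.$$

(b) The set is closed. Suppose that it contains a sequence $z^k$ with, say, $\|x^k\|\to\infty$. Put $u^k=x^k/\|x^k\|$ and $v^k=\|x^k\|\,y^k$. Since $F(x^k)\le r<s$, condition (b′) bounds $Ax^k$. Along a subsequence, $u^k$ therefore tends to some $u\in\ker A$ of norm one.

By (N) the linear map $v\mapsto uv$ is injective. Hence there is $c>0$ such that $\|u^kv^k\|\ge c\|v^k\|$ for large $k$. As $H(u^k,v^k)=H(z^k)\le r$, the sequence $v^k$ is bounded. Any limit point $v$ of it satisfies $H(u,v)\le r<\sigma$, contradicting the definition of $\sigma$. □

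In the setting of part (b), any point $z^0$ with $J(z^0)<\sigma$ guarantees a global minimizer. If (J) and (τ) also hold, the iterates started at $z^0$ are bounded and Theorem 1(d) applies. By part (a), statement (S) fails whenever $\sigma<s$.

*Remark 4.* Assumption (N) cannot simply be dropped. Let $x\in\mathbb R^{2\times2}$, $y\in\mathbb R^2$, $w=(2,0)^{\mathrm T}$ and $f(t)=g(t)=t^2/2$. Let $B=I$, and let $A$ set the entry $x_{22}$ to zero. Then $\sigma=2$, yet $J\big(\operatorname{diag}(1,t),(1,0)^{\mathrm T}\big)=\frac32$ for every $t$.

*Remark 5.* The proofs of Theorem 2 and Proposition 1 use only the bilinearity of the product, so they cover the Hadamard model of [9, Section 6]. In that model, if $A$ annihilates constant matrices, then $\sigma=0$: take for $x$ the matrix of ones and $y=w$. Hence $\inf J=0$, and this infimum is not attained when $s>0$.
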